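\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1, #2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Gtrue}{G_{\textup{true}}}
\renewcommand{\t}{^\top}
\renewcommand{\d}{\,\mathrm{d}}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Enforcing passivity of nonlinear models without loss of accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
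A model identified from data of a passive system is in general not passive. In this paper, we show that causality and passivity can be imposed on an arbitrary nonlinear discrete-time model, given only as a black box, without loss of accuracy. The model is corrected by a variable resistance, which is obtained by simulating it along randomly branching continuations of the input. The corrected model is causal and passive for all inputs. For any prescribed input distribution, its mean squared error with respect to every causal passive system exceeds that of the original model by an arbitrarily small amount. For quantized inputs, a two-pass version reduces this error by at least one eighth of the squared distance from the model to the causal passive operators. For standard excitation signals, the cost is polynomial in the time horizon. Consequently, error bounds for unconstrained kernel-based identification carry over to passive models. We also prove that additional simulations are necessary, and that the analogous worst-case guarantee has exponential cost.
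\end{abstract}

\section{Introduction}

System identification aims at a model that predicts the response of a system to inputs that were not measured. For nonlinear systems, reproducing kernel Hilbert spaces are attractive model classes, since the estimate is given by a representer theorem \cite{micchelli2005,pillonetto2014} and its statistical error is well understood \cite{caponnetto2007}. Such an estimate does not, however, inherit the physical properties of the system. In particular, a model of a passive system may generate energy, and a simulation that couples it to other passive components may then be unstable.

One remedy is to build passivity into the model class. Incrementally dissipative kernel models are obtained in \cite{vanwaarde2023}. Shali and van Waarde \cite{shali2024} take up the non-incremental case. They prove a representer theorem for a sum of squares class of \emph{nonnegative} operators, and they leave open how to impose causality, which would make these operators passive. Since then, causal passive models have been constructed by lifting passive linear filters \cite{wang2025}, and port-Hamiltonian kernel models have been identified from state measurements \cite{shali2026}. To our knowledge, none of these approaches comes with a guarantee that the constrained model is as accurate as an unconstrained one.

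The other remedy is to identify first and to repair afterwards. For linear models, this is known as passivity enforcement and can be done by convex optimization \cite{coelho2004,grivet2016}. For nonlinear models, one can use the passivity controller of Hannaford and Ryu \cite{hannaford2002}, which adds damping whenever the supplied energy is about to become negative. As we will see, this can multiply the mean squared error by a factor proportional to the time horizon. Ideally, a repair would never increase the error, as is the case for the rearrangement of an estimate of a monotone function \cite{chernozhukov2009}. The orthogonal projection onto the causal passive operators has this property, but it is the solution of a multistage stochastic program with a variable for every input history. The complexity bounds of scenario tree methods for such programs are exponential in the number of stages \cite{shapiro2005}.

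In this paper, we show that the projection is not needed. We give an explicit correction that makes any model causal and passive, involves no optimization and uses the model only through simulations. Our main results are Theorem~\ref{thm:main}, which applies to any input distribution with finite second moment, and Theorem~\ref{thm:strict}, which applies to quantized inputs. For binary white noise on a horizon of length $T$, they read as follows. With $O(T^3/\delta)$ evaluations of the model per simulated trajectory, the mean squared error grows by a factor of at most $1+\delta$. With $O(T^5)$ evaluations, it decreases by at least one eighth of the squared distance from the model to the causal passive operators. Both statements hold whatever the true causal passive system is. No smoothness, fading memory or state-space structure is assumed.

The proof views the input histories as an electrical network on a tree, and it borrows two classical ideas. The first is to integrate equilibrium potentials over level sets, as in proofs of the capacitary inequality of Maz'ya \cite{mazya2011,hansson1979,fukushima2003}. The second is the relation between conductances of trees and survival probabilities of branching processes \cite{lyons1992,marchal1998}. Our contribution is to show that these combine into a causal and exactly passive correction that does not increase the error and has small sampling variance. The arguments are given in full.

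Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:partial} reviews three partial solutions. Section~\ref{sec:main} contains the construction and the main results, and Section~\ref{sec:computation} gives upper and lower bounds on the cost. Consequences for identification follow in Section~\ref{sec:identification}, an example in Section~\ref{sec:example} and conclusions in Section~\ref{sec:conclusion}.

\section{Notation and preliminaries}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $|\cdot|$ and the indicator of a condition is $\ind{\cdot}$. All maps are assumed to be Borel measurable. A \emph{geometric} random variable $K$ with mean $\alpha\geq0$ takes values in $\{0,1,\dots\}$ and satisfies
\begin{equation}\label{eq:geometric}
	\E(1-q)^K=\frac{1}{1+\alpha q},\quad q\in[0,1].
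\end{equation}

\subsection{Signals and input distributions}

Let $\calU$ be the space of signals $u:[T]\to\bbR^m$, with inner product $\inner{u}{y}=\sum_t u(t)\t y(t)$ and norm $\norm{\cdot}$. We call $u_{[t]}=(u(1),\dots,u(t))$ a \emph{prefix} of $u$. A sequence of functions $\xi_t$ on $\calU$ is \emph{adapted} if $\xi_t$ depends only on $u_{[t]}$. We usually omit the argument $u$. For example, $r_t=|u(t)|^2$ is adapted.

Accuracy is measured with respect to a probability distribution $\mu$ on $\calU$ with finite second moment. For operators $G,H:\calU\to\calU$, we define
\begin{equation}
	\inner{G}{H}_\mu=\int\inner{Gu}{Hu}\d\mu(u),\quad \norm{G}_\mu^2=\inner{G}{G}_\mu .
\end{equation}
We fix a version $\mu(\cdot\mid v)$ of the conditional distribution of the next sample given the prefix $v$, defined for all $v$, and we assume that we can sample from it. We write $\E_t$ for the corresponding conditional expectation given $u_{[t]}$. For white noise, $\mu(\cdot\mid v)$ does not depend on $v$. By \emph{binary white noise} we mean that $m=1$ and the samples are independent and uniform on $\{-1,1\}$.

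\subsection{Passivity and causality}

An operator $G:\calU\to\calU$ is \emph{causal} if $(Gu)(t)$ is adapted. Its \emph{energy deficit} is given by $D_0=0$ and
\begin{equation}\label{eq:deficit}
	D_t=-\sum_{s=1}^t u(s)\t (Gu)(s),\quad t\in[T].
\end{equation}
The operator is \emph{passive} if $D_t\leq0$ for all $u\in\calU$ and $t\in[T]$, and \emph{nonnegative} if $D_T\leq0$ for all $u\in\calU$. We denote by $\calP$ the convex cone of causal passive operators $H$ with $\norm{H}_\mu<\infty$, and we let
\begin{equation}
	d(G)=\inf_{H\in\calP}\norm{G-H}_\mu .
\end{equation}
A causal operator whose deficit is nonpositive $\mu$-almost everywhere coincides $\mu$-almost everywhere with a causal passive operator. Indeed, it suffices to set its output to zero from the first time at which the deficit is positive.

\subsection{Randomized operators}

Our constructions involve random draws. We produce these as functions of the current prefix and of a \emph{seed}, that is, a collection of independent uniform random variables that is drawn once and used for all inputs. Different time steps use disjoint parts of the seed. Each value of the seed thus defines an ordinary operator. The symbol $\E$ denotes expectation over the seed and over an independent input $u\sim\mu$. Conditioning on $u$ means that we average over the seed only.

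\section{Problem formulation}\label{sec:problem}

Suppose that some identification method has produced a model $G$ of an unknown system $\Gtrue\in\calP$. We assume only that $\norm{G}_\mu<\infty$ and that $G$ can be simulated. An \emph{evaluation} of $G$ is the computation of one output sample $(Gu)(t)$. The distribution $\mu$ is chosen by the user and is typically that of the excitation signal. Since $\Gtrue$ is unknown, the repair has to be harmless for every member of $\calP$.

\begin{problem}\label{prob:main}
	Construct a causal passive operator $\tilde G$ such that $\norm{\tilde G-H}_\mu\leq\norm{G-H}_\mu$ for all $H\in\calP$, and such that $\tilde Gu$ can be computed from a number of evaluations of $G$ that is polynomial in $T$.
\end{problem}

We allow $\tilde G$ to be randomized. The squared error and the number of evaluations are then averaged over the seed. Causality and passivity, in contrast, must hold for every seed and every input, including inputs outside the support of $\mu$.

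\section{Partial solutions}\label{sec:partial}

In this section, we recall three simple corrections, each of which meets some of the requirements of Problem~\ref{prob:main}.

\subsection{Nonnegativity}

For $u\neq0$, adding $(D_T)_+u/\norm{u}^2$ to $Gu$ projects it onto the half-space $\{y\mid\inner{u}{y}\geq0\}$. This makes $G$ nonnegative and does not increase its distance to any nonnegative operator. However, the correction depends on the future of the input.

\subsection{Causality}

The orthogonal projection $\bar G$ of $G$ onto the causal operators is given by $(\bar Gu)(t)=\E_t(Gu)(t)$. Hence, for all causal $H$ with $\norm{H}_\mu<\infty$,
\begin{equation}\label{eq:pythagoras}
	\norm{G-H}_\mu^2=\norm{G-\bar G}_\mu^2+\norm{\bar G-H}_\mu^2 .
\end{equation}
Two samples are enough to replace the conditional expectation. For each $t$, extend $u_{[t]}$ to two independent inputs $u',u''$ by repeatedly sampling from $\mu(\cdot\mid v)$, and let $(G_cu)(t)$ be the average of $(Gu')(t)$ and $(Gu'')(t)$.

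\begin{lemma}\label{lem:causal}
	The operator $G_c$ is causal for every seed, its mean over the seed is $\bar G$, and
	\begin{equation}
		\E\norm{G_c-H}_\mu^2=\norm{G-H}_\mu^2-\tfrac12\norm{G-\bar G}_\mu^2
	\end{equation}
	for all causal $H$ with $\norm{H}_\mu<\infty$.
\end{lemma}
\begin{proof}
	Causality holds by construction. Given $u$, the two averaged terms are independent and have the distribution of $(Gu)(t)$ given $u_{[t]}$. Therefore, $G_c$ has mean $\bar G$ and $\E\norm{G_c-\bar G}_\mu^2=\frac12\norm{G-\bar G}_\mu^2$. Adding $\norm{\bar G-H}_\mu^2$ and using \eqref{eq:pythagoras} gives the result.
\end{proof}

This step does not preserve nonnegativity in general, so the two corrections cannot simply be composed.

\subsection{The passivity controller}

Let $G$ be causal. A \emph{reserve} is an adapted nondecreasing sequence $X_t$ with $X_0=0$ and $X_t\geq D_t$, such that $X_t=X_{t-1}$ whenever $r_t=0$. It defines the correction
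\begin{equation}\label{eq:R}
	(Ru)(t)=\frac{X_t-X_{t-1}}{r_t}\,u(t),
\end{equation}
where quotients by $r_t=0$ are read as zero. Thus $R$ is a variable nonnegative resistance that has dissipated the energy $X_t$ by time $t$. The deficit of $G+R$ is $D_t-X_t\leq0$, hence $G+R$ is causal and passive.

The passivity controller of \cite{hannaford2002} corresponds to the smallest reserve, $X_t=\max\{X_{t-1},D_t\}$. It meets all requirements of Problem~\ref{prob:main} except accuracy.

\section{Passivity enforcement by branching simulation}\label{sec:main}

In this section, we construct a reserve that also preserves accuracy. We assume that $G$ is causal until Theorem~\ref{thm:strict}. We begin with an example that suggests the construction.

\begin{example}\label{ex:cliff}
	Consider binary white noise and the model with $(Gu)(T)=-u(T)$ and $(Gu)(t)=0$ for $t<T$. The operator $H=G+I/T$ is passive on binary inputs, and $\norm{G-H}_\mu^2=1/T$. The passivity controller waits until time $T$ and returns the zero output, whose squared distance to $H$ is $(T-1)/T$. To do better, the reserve must be built up in advance. Suppose that, if it is still zero at time $t$, we raise it to one with probability $1/(T-t+1)$. The time of the jump is then uniform on $[T]$, and the mean correction is exactly $I/T$. Now, $1/(T-t+1)$ is also the probability that a branching process with geometric offspring of mean one survives for $T-t$ generations. We can therefore obtain this correction without knowing the model: we explore the future with such a process and reserve the largest deficit that it encounters.
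\end{example}

For general inputs, the branching has to be matched to the input energy. We fix a parameter $\rho>0$.

\begin{definition}\label{def:probe}
	A \emph{probe} from a prefix $v$ of length $t$ is the following nonnegative random number. If $t=T$, it is zero. Otherwise, extend $v$ to $v'$ by one sample drawn from $\mu(\cdot\mid v)$. Let $r$ be the squared norm of this sample, let $D$ be the deficit at $v'$, and draw $U$ uniformly from $(0,1)$.
	\begin{enumerate}
		\item If $Ur>\rho$, the probe is zero.
		\item If $Ur\leq\rho<U(r+\rho)$, the probe is $D_+$.
		\item If $U(r+\rho)\leq\rho$, draw a geometric $K$ with mean $r/\rho$. The probe is the maximum of $D$ and of $K+1$ independent probes from $v'$.
	\end{enumerate}
\end{definition}

At each time $t$, we draw a geometric number of independent probes from $u_{[t]}$, where this number has mean $r_t/\rho$. Let $M_t$ be their maximum, or zero if there are none. We set $X_0=0$ and
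\begin{equation}\label{eq:reserve}
	X_t=\max\{X_{t-1},D_t,M_t\}.
\end{equation}
Note that \eqref{eq:deficit} implies
\begin{equation}\label{eq:increment}
	D_t-D_{t-1}\leq\sqrt{r_t}\,|(Gu)(t)| .
\end{equation}
If $r_t=0$, then $M_t=0$ and $D_t\leq D_{t-1}\leq X_{t-1}$. Hence, \eqref{eq:reserve} is a reserve for every seed. Let $R_1,\dots,R_N$ be independent copies of the corresponding correction \eqref{eq:R}, and define
\begin{equation}\label{eq:Gtilde}
	\tilde G=G+\frac1N\sum_{i=1}^N R_i .
\end{equation}
As an average of causal passive operators, $\tilde G$ is causal and passive for every seed.

We analyze its error one energy level $a>0$ at a time. For $t=0,\dots,T$, consider the adapted quantities
\begin{align}
	p_t^a&=\rho^{-1}\,\Prob(\text{a probe from $u_{[t]}$ exceeds $a$}\mid u),\\
	g_t^a&=\Prob(X_t\leq a\mid u),
\end{align}
so that $p_T^a=0$ and $g_0^a=1$. The number $\pi(a)=p_0^a$ does not depend on $u$ and is nonincreasing in $a$. For $t\in[T]$, let
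\begin{equation}
	(\sigma_t^a,w_t^a)=
	\begin{dcases}
		\Big(\frac{p_t^a}{1+r_tp_t^a},\,1\Big) & D_t\leq a,\\
		\Big(\frac{1}{\max\{r_t,\rho\}},\,\frac{r_t}{\max\{r_t,\rho\}}\Big) & D_t>a,
	\end{dcases}
\end{equation}
and let $j_t^a=g_{t-1}^a\sigma_t^a$. We also put $j_{T+1}^a=0$. Note that $0\leq j_t^a\leq1/\rho$ and $0\leq w_t^a\leq1$.

These quantities have a simple meaning for binary white noise and $\rho=1$. Join each prefix to its parent by a conductance equal to the probability of that prefix. Ground the empty prefix and hold the prefixes with deficit above $a$ at unit potential. Then $1-g_t^a$ is the potential, $j_t^a$ is the current per unit probability, and $\pi(a)$ is the total current. The next lemma states the laws of Ohm and Kirchhoff in the general case.

\begin{lemma}\label{lem:laws}
	For all $a>0$ and $t\in[T]$, we have that
	\begin{align}
		r_tj_t^a&=w_t^a\,(g_{t-1}^a-g_t^a),\label{eq:ohm}\\
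		\E_t\,j_{t+1}^a&=j_t^a\,\ind{D_t\leq a}.\label{eq:kirchhoff}
	\end{align}
\end{lemma}
\begin{proof}
	Consider a probe from $u_{[t-1]}$ whose first extension is $u_{[t]}$. If $D_t>a$, then it exceeds $a$ exactly when $Ur_t\leq\rho$, which has probability $\rho\sigma_t^a$. If $D_t\leq a$, then it can exceed $a$ only in case 3). By \eqref{eq:geometric} with $q=\rho p_t^a$, this happens with probability
	\begin{equation*}
		\frac{\rho}{r_t+\rho}\left(1-\frac{1-\rho p_t^a}{1+r_tp_t^a}\right)=\frac{\rho p_t^a}{1+r_tp_t^a}=\rho\sigma_t^a .
	\end{equation*}
	It follows that $p_{t-1}^a=\E_{t-1}\sigma_t^a$. Next, $M_t$ is independent of $X_{t-1}$ given $u$, so \eqref{eq:geometric} and \eqref{eq:reserve} yield
	\begin{equation}\label{eq:g}
		g_t^a=g_{t-1}^a\,\frac{\ind{D_t\leq a}}{1+r_tp_t^a}.
	\end{equation}
	Substituting \eqref{eq:g} gives \eqref{eq:ohm} in both cases. Finally, we have that $\E_tj_{t+1}^a=g_t^ap_t^a$, also for $t=T$, and this equals the right-hand side of \eqref{eq:kirchhoff} due to \eqref{eq:g}.
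\end{proof}

\begin{lemma}\label{lem:sum}
	Let $\xi_t$ be real, adapted and integrable, and let $\Xi_t=\xi_1+\dots+\xi_t$. For all $a>0$:
	\begin{enumerate}
		\item if $\Xi_t\geq D_t$ for all $t$, then $\E\sum_tj_t^a\xi_t\geq a\pi(a)$;
		\item if $\Xi_t\leq1$ for all $t$, then $\E\sum_tj_t^a\xi_t\leq\pi(a)$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Let $\nu_t=j_t^a\ind{D_t>a}$. Summation by parts and \eqref{eq:kirchhoff} give
	\begin{equation}\label{eq:parts}
		\E\sum_{t=1}^Tj_t^a\xi_t=\E\sum_{t=1}^T(j_t^a-j_{t+1}^a)\Xi_t=\E\sum_{t=1}^T\nu_t\Xi_t .
	\end{equation}
	For $\xi=(1,0,\dots,0)$, this shows that $\E\sum_t\nu_t=\E\sigma_1^a=\pi(a)$. Both statements now follow from \eqref{eq:parts}, since $\nu_t$ is nonnegative and vanishes unless $D_t>a$.
\end{proof}

We now add up the currents of all levels. Let
\begin{equation}
	\lambda_t=\int_0^\infty j_t^a\d a,\qquad \Gamma=2\int_0^\infty a\pi(a)\d a .
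\end{equation}
Note that $\rho\Gamma$ is the second moment of a probe from the empty prefix. Define the causal operator $\Lambda$ by $(\Lambda u)(t)=\lambda_tu(t)$, with value zero if $\lambda_t=\infty$. The following lemma is the key step.

\begin{lemma}\label{lem:reflection}
	For all $H\in\calP$, we have that $\Gamma\leq4\norm{H-G}_\mu^2$ and
	\begin{equation}\label{eq:reflection}
		\norm{\Lambda}_\mu^2\leq\Gamma\leq2\inner{\Lambda}{H-G}_\mu .
	\end{equation}
\end{lemma}
\begin{proof}
	Let $\Lambda_A$ and $\Gamma_A$ be obtained by integrating only over $a\in(0,A)$, so that $\Gamma_A\leq A^2/\rho$ is finite. Due to \eqref{eq:ohm}, the partial sums of $\xi_t=r_tj_t^b$ are at most one for every $b>0$. Statement 2) of Lemma~\ref{lem:sum} therefore implies that
	\begin{equation}\label{eq:upper}
		\norm{\Lambda_A}_\mu^2=2\int_0^A\!\!\int_0^a\E\sum_{t=1}^Tr_tj_t^aj_t^b\d b\d a\leq\Gamma_A .
	\end{equation}
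	Passivity of $H$ means that
	\begin{equation}\label{eq:admissible}
		\sum_{s=1}^tu(s)\t(Hu-Gu)(s)\geq D_t,\quad t\in[T].
	\end{equation}
	The terms of this sum are adapted, and they are integrable by the Cauchy--Schwarz inequality. Statement 1) of Lemma~\ref{lem:sum} then implies that
	\begin{equation}\label{eq:lower}
		\inner{\Lambda_A}{H-G}_\mu\geq\int_0^Aa\pi(a)\d a=\tfrac12\Gamma_A .
	\end{equation}
	Together, \eqref{eq:upper} and \eqref{eq:lower} give $\Gamma_A\leq2\sqrt{\Gamma_A}\norm{H-G}_\mu$, hence $\Gamma\leq4\norm{H-G}_\mu^2$. By monotone convergence, \eqref{eq:upper} shows that $\lambda_t$ is almost surely finite where $r_t>0$ and that $\norm{\Lambda}_\mu^2\leq\Gamma$. By dominated convergence, $\norm{\Lambda_A-\Lambda}_\mu\to0$ as $A\to\infty$, so we can pass to the limit in \eqref{eq:lower}.
\end{proof}

Expanding the square and using \eqref{eq:reflection}, we obtain
\begin{equation}\label{eq:noloss}
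	\norm{G+\Lambda-H}_\mu\leq\norm{G-H}_\mu\quad\text{for all }H\in\calP .
\end{equation}
It remains to compare the sampled correction $R$ with $\Lambda$. The comparison involves the output of the model at times when the input is small, namely,
\begin{equation}\label{eq:omega}
	\omega=\Big(\E\sum_{t=1}^T|(Gu)(t)|^2\,\ind{0<r_t<\rho}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:variance}
	We can write $R=R'+R''$, where $\norm{R''}_\mu\leq\omega$ for every seed, the mean of $R'$ over the seed equals $\Lambda$ almost everywhere, and $\E\norm{R'}_\mu^2\leq T\Gamma$.
\end{lemma}
\begin{proof}
	Let $\eta_t^a=w_t^a\ind{X_{t-1}\leq a<X_t}$, and write
	\begin{equation*}
		X_t-X_{t-1}=Y_t+Z_t,\qquad Y_t=\int_0^\infty\eta_t^a\d a .
	\end{equation*}
	Define $R'$ and $R''$ by \eqref{eq:R} with the numerators $Y_t$ and $Z_t$, respectively. We have that $w_t^a=1$ unless $r_t<\rho$ and $a<D_t$. Since $X_{t-1}\geq D_{t-1}$, it follows that
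	\begin{equation*}
		0\leq Z_t\leq(D_t-D_{t-1})_+\ind{r_t<\rho},
	\end{equation*}
	and \eqref{eq:increment} gives $\norm{R''}_\mu\leq\omega$.

	Due to \eqref{eq:ohm}, we have that $\E(\eta_t^a\mid u)=r_tj_t^a$. Hence, $\E(Y_t\mid u)=r_t\lambda_t$ where $r_t>0$, and $R'$ has mean $\Lambda$. Furthermore, $0\leq\eta_t^b\leq1$ implies that
	\begin{equation*}
		Y_t^2=2\int_0^\infty\!\!\int_0^a\eta_t^a\eta_t^b\d b\d a\leq2\int_0^\infty a\,\eta_t^a\d a .
	\end{equation*}
	Statement 2) of Lemma~\ref{lem:sum} with $\xi_s=\ind{s=t}$ gives $\E j_t^a\leq\pi(a)$. Consequently,
	\begin{equation*}
		\E|(R'u)(t)|^2=\E\frac{Y_t^2}{r_t}\leq2\int_0^\infty a\,\E j_t^a\d a\leq\Gamma ,
	\end{equation*}
	and summing over $t$ completes the proof.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:main}
	Let $G$ be causal with $\norm{G}_\mu<\infty$. The operator $\tilde G$ in \eqref{eq:Gtilde} is causal and passive for every seed. For all $H\in\calP$, it satisfies
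	\begin{equation*}
		\big(\E\norm{\tilde G-H}_\mu^2\big)^{\frac12}\leq\Big(\norm{G-H}_\mu^2+\frac{4T}{N}d(G)^2\Big)^{\frac12}+\omega .
	\end{equation*}
	Moreover, $\omega\to0$ as $\rho\to0$, and $\omega=0$ if
	\begin{equation}\label{eq:quantized}
		\mu(0<r_t<\rho)=0\quad\text{for all }t\in[T].
	\end{equation}
\end{theorem}
\begin{proof}
	Causality and passivity were shown after \eqref{eq:Gtilde}. Split each $R_i$ as in Lemma~\ref{lem:variance}, and let $\bar R'$ be the average of the $R_i'$. It has mean $\Lambda$ and variance at most $T\Gamma/N$. For every $\theta\geq0$, we obtain from \eqref{eq:reflection} that
	\begin{align}
		&\E\norm{G+\theta\bar R'-H}_\mu^2\leq\norm{G+\theta\Lambda-H}_\mu^2+\theta^2T\Gamma/N\nonumber\\
		&\qquad\leq\norm{G-H}_\mu^2-\theta\,(1-\theta-\theta T/N)\,\Gamma .\label{eq:theta}
	\end{align}
	We take $\theta=1$ and use $\Gamma\leq4d(G)^2$, which holds by Lemma~\ref{lem:reflection}. Since $\norm{\tilde G-G-\bar R'}_\mu\leq\omega$, the bound follows from the triangle inequality. The claims about $\omega$ follow from \eqref{eq:omega} and dominated convergence.
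\end{proof}

Condition \eqref{eq:quantized} holds for a suitable $\rho$ whenever the input takes finitely many values. Since $d(G)\leq\norm{G-H}_\mu$, the mean squared error then grows by a factor of at most $1+4T/N$, however accurate the original model is. In this case, the probes also measure how far the model is from being passive.

\begin{corollary}\label{cor:distance}
	If \eqref{eq:quantized} holds, then $d(G)^2\leq\Gamma\leq4d(G)^2$.
\end{corollary}
\begin{proof}
	The upper bound is part of Lemma~\ref{lem:reflection}. Since $\omega=0$, the causal operator $G+\Lambda$ is the mean of the passive operators $G+R$, so its deficit is nonpositive almost everywhere. It thus coincides almost everywhere with a member of $\calP$, and $d(G)^2\leq\norm{\Lambda}_\mu^2\leq\Gamma$.
\end{proof}

By \eqref{eq:noloss}, the hyperplane that bisects the segment from $G$ to $G+\Lambda$ separates $G$ from $\calP$. In other words, the mean correction is a reflection. As in relaxation methods for linear inequalities \cite{motzkin1954}, half a reflection makes strict progress. This leads to the second main result, which solves Problem~\ref{prob:main} without any tolerance and does not require $G$ to be causal.

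\begin{theorem}\label{thm:strict}
	Suppose that \eqref{eq:quantized} holds, and let $N\geq34T$. Given any $G$ with $\norm{G}_\mu<\infty$, use independent seeds to form
	\begin{enumerate}
		\item the operator $G_c$ of Lemma~\ref{lem:causal};
		\item the average $G_1$ of $G_c$ and its corrected version \eqref{eq:Gtilde};
		\item the corrected version \eqref{eq:Gtilde} of $G_1$, denoted by $G_2$.
	\end{enumerate}
	Then $G_2$ is causal and passive for every seed, and
	\begin{equation}\label{eq:strict}
		\E\norm{G_2-H}_\mu^2\leq\norm{G-H}_\mu^2-\tfrac18d(G)^2
	\end{equation}
	for all $H\in\calP$.
\end{theorem}
\begin{proof}
	Since $G_1$ is causal, $G_2$ is causal and passive. Suppose first that $G$ is causal, so that $G_c=G$. Corollary~\ref{cor:distance} and \eqref{eq:theta} with $\theta=\frac12$ give
	\begin{equation*}
		\E\norm{G_1-H}_\mu^2\leq\norm{G-H}_\mu^2-\tfrac14(1-T/N)\,d(G)^2 .
	\end{equation*}
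	Taking the infimum over $H\in\calP$ shows that $\E\,d(G_1)^2\leq d(G)^2$. Applying Theorem~\ref{thm:main} to $G_1$, we thus obtain
	\begin{equation*}
		\E\norm{G_2-H}_\mu^2\leq\norm{G-H}_\mu^2-\Big(\frac14-\frac{17T}{4N}\Big)d(G)^2,
	\end{equation*}
	which implies \eqref{eq:strict}. For general $G$, we apply this to $G_c$ and use Lemma~\ref{lem:causal}. The error then decreases by at least
	\begin{equation*}
		\tfrac12\norm{G-\bar G}_\mu^2+\tfrac18\E\,d(G_c)^2 .
	\end{equation*}
	As $\calP$ is convex, so is $d(\cdot)^2$, and Jensen's inequality gives $\E\,d(G_c)^2\geq d(\bar G)^2$. Finally, \eqref{eq:pythagoras} implies that $d(G)^2=\norm{G-\bar G}_\mu^2+d(\bar G)^2$, hence \eqref{eq:strict} holds.
\end{proof}

For comparison, the exact projection onto $\calP$ satisfies \eqref{eq:strict} with $1$ in place of $\frac18$, and no method can achieve a constant larger than $1$.

\section{Computational aspects}\label{sec:computation}

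In this section, we bound the cost of the construction and show that its main features are necessary.

\subsection{Number of evaluations}

The cost is small because a probe launches one further probe on average.

\begin{proposition}\label{prop:cost}
	For every $u\in\calU$, computing $\tilde Gu$ in \eqref{eq:Gtilde} takes at most $T+NT\norm{u}^2/\rho$ evaluations of $G$ in expectation.
\end{proposition}
\begin{proof}
	Given the deficit at $v$, a probe from $v$ needs one evaluation to find the deficit at $v'$. The expected number of probes that it launches from $v'$ is $\frac{\rho}{r+\rho}(1+\frac{r}{\rho})=1$, whatever the value of $r$. By backward induction, a probe from a prefix of length $t$ costs at most $T-t$ evaluations in expectation. The $N$ reserves launch $N\norm{u}^2/\rho$ probes on average, and $Gu$ itself takes $T$ evaluations.
\end{proof}

For binary white noise, we take $\rho=1$ and $N=\lceil4T/\delta\rceil$ with $\delta\in(0,1]$. This gives the factor $1+\delta$ with $O(T^3/\delta)$ evaluations on binary inputs. In Theorem~\ref{thm:strict}, the prefixes visited in step 3) do not depend on the seeds of steps 1) and 2). If deficits and reserves are stored along the way, then each evaluation of $G_1$ costs at most $2(1+NT)$ evaluations of $G$ in expectation. For $N=34T$, the total is thus at most $2T(1+NT)^2=O(T^5)$.

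For standard Gaussian white noise and a model with $|(Gu)(t)|\leq B$, we have that $\omega^2\leq TB^2\sqrt\rho$. Hence, $\omega\leq\delta$ is achieved at an average cost that is polynomial in $T$, $m$, $B$ and $1/\delta$.

\subsection{Lower bounds}

Consider any randomized procedure that accesses a causal model $G$ only by simulating it on complete inputs. Suppose that the resulting operator $\tilde G$ is causal and passive for every $G$ and every seed, and that computing $\tilde Gu$ takes at most $Q\geq1$ simulations in expectation for every $G$ and every binary $u$.

\begin{theorem}\label{thm:lower}
	Let $\mu$ be binary white noise, and suppose that $\ell=\lceil\log_2(4Q)\rceil\leq T/2$.
	\begin{enumerate}
		\item If $\E\norm{\tilde G-H}_\mu^2\leq\kappa\norm{G-H}_\mu^2$ for all causal $G$ and all $H\in\calP$, then $\kappa\geq T/(32Q\ell)$.
		\item If the same inequality holds with the maximum over binary inputs in place of the mean over $\mu$, then $\kappa\geq T/(8\ell)$.
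	\end{enumerate}
\end{theorem}
\begin{proof}
	For $S\subset\{-1,1\}^T$, let $(G_Su)(t)=0$ for $t<T$ and $(G_Su)(T)=-u(T)\ind{u\in S}$. Then $H_S=G_S+I/T$ belongs to $\calP$, and $\norm{G_Su-H_Su}^2=1/T$ for all binary $u$. Taking $G=H=0$ in either hypothesis shows that, for almost every seed, the procedure returns zero on all binary inputs when the model is zero.

	Let $u\sim\mu$, and obtain $u'$ by resampling the last $\ell$ samples of $u$. Independently, let $S'$ contain each binary input with probability $p\leq1/(4Q)$, independently of the others, and let $S=S'\cup\{u\}$. Given $u'$, each fixed input belongs to $S$ with probability at most $2^{-\ell}+p$. Therefore, the run of the procedure on $u'$ with the zero model simulates a member of $S$ with probability at most $Q(2^{-\ell}+p)\leq\frac12$.

	If it does not, then the run on $u'$ with the model $G_S$ is identical and returns zero. By causality, $\tilde G_Su$ then vanishes up to time $T-\ell$, and passivity yields
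	\begin{equation*}
		\sum_{t>T-\ell}u(t)\,(\tilde G_Su-H_Su)(t)\geq1-\frac{\ell}{T}\geq\frac12 .
	\end{equation*}
	By the Cauchy--Schwarz inequality, it follows that
	\begin{equation*}
		\E\norm{\tilde G_Su-H_Su}^2\geq\frac12\cdot\frac1{4\ell},
	\end{equation*}
	where the expectation also includes $S$. This proves statement 2). For statement 1), take $p=1/(4Q)$. The pair $(u,S)$ is distributed as $(u,S')$ conditioned on the event $u\in S'$, which has probability $p$. Hence, $\kappa/T\geq\E\norm{\tilde G_{S'}-H_{S'}}_\mu^2\geq p/(8\ell)$.
\end{proof}

Thus, any procedure that observes only the actual trajectory loses a factor of order $T$. A bounded loss in mean square requires at least of order $T/\log T$ simulations, and a bounded loss in the worst case requires exponentially many.

The correction must also depend on $\mu$, even with unlimited computation. To see this, let $T=2$ and $m=1$, and let $Gu=(0,-1/u(2))$, with value zero if $u(2)=0$. Suppose that a single causal passive $\tilde G$ has bounded loss for all $\mu$. The point mass at $(1,0)$ and $H=0$ force $\tilde G(1,0)=0$. By causality and passivity, the second sample of $\tilde G(1,\eta)$ is then nonnegative for all $\eta>0$. Now let $Hu=Gu+(1,0)$ if $u(1)=1$, and $Hu=0$ otherwise. This operator is causal and passive. At the input $(1,\eta)$, its distance to $G$ is one, whereas its distance to $\tilde G$ is at least $1/\eta$. Letting $\eta\to0$ gives a contradiction.

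\section{Consequences for identification}\label{sec:identification}

In this section, we return to the identification problem. We then treat time invariance and other dissipation inequalities.

\subsection{Kernel-based identification}

Let $G$ be an estimate of $\Gtrue\in\calP$ that is computed from random data. We take the seeds to be independent of the data, and we include the data in the expectation $\E$. The number $\omega$ is given by \eqref{eq:omega} for each data set.

\begin{corollary}\label{cor:identification}
	Suppose that $\E\norm{G-\Gtrue}_\mu^2\leq\varepsilon^2$. Applying \eqref{eq:Gtilde} to $G_c$ gives a causal passive estimate $\tilde G$ with
	\begin{equation*}
		\big(\E\norm{\tilde G-\Gtrue}_\mu^2\big)^{\frac12}\leq\varepsilon\sqrt{1+4T/N}+(\E\omega^2)^{\frac12},
	\end{equation*}
	where the last term tends to zero as $\rho\to0$. If \eqref{eq:quantized} holds, then the estimate $G_2$ satisfies $\E\norm{G_2-\Gtrue}_\mu^2\leq\varepsilon^2$.
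\end{corollary}
\begin{proof}
	By Lemma~\ref{lem:causal}, replacing $G$ by $G_c$ does not increase the expected squared error. By Jensen's inequality, it does not increase $\E\omega^2$ either, because the indicator in \eqref{eq:omega} is adapted. The first bound now follows from Theorem~\ref{thm:main} and Minkowski's inequality, and the limit from dominated convergence. The second bound follows from Theorem~\ref{thm:strict}.
\end{proof}

In particular, consider data $(u_i,y_i)$, $i\in[n]$, and an operator-valued kernel $k$ with Gram operator $K$. The regularized least squares estimate with parameter $\gamma>0$ is $Gu=\sum_ik(u,u_i)c_i$, where $(K+\gamma I)c=(y_1,\dots,y_n)$, see \cite{micchelli2005}. If the kernel generates causal operators, then both corrected estimates have the output
\begin{equation}
	\sum_{i=1}^n\big(k(u,u_i)c_i\big)(t)+\tilde\lambda_t\,u(t)
\end{equation}
at time $t$, where $\tilde\lambda_t\geq0$ is adapted. The ordinary representer theorem, supplemented by one scalar resistance, therefore yields a causal passive model. Bounds on the expected error of the unconstrained estimate carry over, whether or not $\Gtrue$ belongs to the reproducing kernel Hilbert space. Corollary~\ref{cor:identification} applies equally to the nonnegative estimate of \cite{shali2024} and to neural network models.

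\subsection{Time-invariant models}

A model for arbitrarily long inputs is obtained by averaging over windows, as in Fej\'er summation. Let $u$ be a stationary process on $\bbZ$, and let $\mu$ be the distribution of the window $u^i=(u(i+1),\dots,u(i+T))$. Suppose that the system is $y(t)=F(u(t),u(t-1),\dots)$ and that its restriction $\Gtrue$ to inputs supported on $[T]$ belongs to $\calP$. Let $\varepsilon_s$ be the root mean square change of $y(t)$ when all but the $s$ latest input samples are set to zero.

\begin{proposition}
	For any $\tilde G\in\calP$, the model
	\begin{equation}
		\tilde y(t)=\frac1T\sum_{s=1}^T(\tilde Gu^{t-s})(s)
	\end{equation}
	is causal and time-invariant, has memory $T$, and is passive on all inputs that vanish before some time. Moreover,
	\begin{equation*}
		\big(\E|\tilde y(t)-y(t)|^2\big)^{\frac12}\leq\frac{\norm{\tilde G-\Gtrue}_\mu}{\sqrt T}+\frac1T\sum_{s=1}^T\varepsilon_s .
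	\end{equation*}
\end{proposition}
\begin{proof}
	The term $(\tilde Gu^{t-s})(s)$ is a fixed function of $u(t-s+1),\dots,u(t)$. The energy supplied up to time $\tau$ equals
	\begin{equation*}
		\frac1T\sum_{i<\tau}\ \sum_{s=1}^{\min\{T,\tau-i\}}u^i(s)\t(\tilde Gu^i)(s),
	\end{equation*}
	and each inner sum is nonnegative. Finally, $(\Gtrue u^{t-s})(s)$ differs from $y(t)$ by $\varepsilon_s$ in root mean square. The bound thus follows from stationarity and the triangle and Cauchy--Schwarz inequalities.
\end{proof}

The first term is the error per sample, which is controlled by Corollary~\ref{cor:identification}. The second tends to zero as $T\to\infty$ whenever $\varepsilon_s\to0$.

\subsection{Gain bounds and output strict passivity}

We say that $H$ has \emph{gain at most $\beta$} if $\sum_{s\leq t}|(Hu)(s)|^2\leq\beta^2\sum_{s\leq t}|u(s)|^2$ for all $u$ and $t$. This constraint is not linear in the output, but it can still be enforced with a loss that does not grow with the horizon.

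\begin{proposition}
	Let $G$ be causal with $\norm{G}_\mu<\infty$. There is a randomized operator $\hat G$ that is causal and has gain at most $\beta$ for every seed, such that
	\begin{equation*}
		\big(\E\norm{\hat G-H}_\mu^2\big)^{\frac12}\leq3\sqrt{1+4T/N}\,\norm{G-H}_\mu+\sqrt{T\rho}
	\end{equation*}
	for all causal $H$ with gain at most $\beta$. Computing $\hat Gu$ takes at most $T+4NT\norm{Gu}^2/\rho$ evaluations in expectation.
\end{proposition}
\begin{proof}
	Let $b_t=-2(Gu)(t)$, and redefine $r_t=|b_t|^2$ and
	\begin{equation*}
		D_t=\sum_{s=1}^t\big(|(Gu)(s)|^2-\beta^2|u(s)|^2\big).
	\end{equation*}
	We use these in Definition~\ref{def:probe} and \eqref{eq:reserve}, and we replace the vector $u(t)$ by $b_t$ in $R$ and $\Lambda$. Then \eqref{eq:increment} still holds. So does \eqref{eq:admissible} with $b_s$ in place of $u(s)$, because $-2x\t(z-x)\geq|x|^2-|z|^2$ for all $x,z\in\bbR^m$. Apart from adaptedness and square integrability, these are the only properties used in Lemmas~\ref{lem:laws}--\ref{lem:variance} and in \eqref{eq:theta}. Moreover, we now have that $\omega\leq\frac12\sqrt{T\rho}$. With $e=\norm{G-H}_\mu$, it follows that
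	\begin{align*}
		\big(\E\norm{\tilde G-H}_\mu^2\big)^{\frac12}&\leq e\sqrt{1+4T/N}+\omega,\\
		\big(\E\norm{\tilde G-G}_\mu^2\big)^{\frac12}&\leq2e\sqrt{1+T/N}+\omega .
	\end{align*}

	Let $y=\tilde Gu$ and $c=y-Gu$. Since $\sum_{s\leq t}b_s\t c(s)\geq D_t$,
	\begin{equation*}
		\Delta_t:=\sum_{s=1}^t\big(|y(s)|^2-\beta^2|u(s)|^2\big)\leq\sum_{s=1}^t|c(s)|^2 .
	\end{equation*}
	Let $x_t$ be the increment at time $t$ of $\max\{0,\Delta_1,\dots,\Delta_t\}$, so that $0\leq x_t\leq|y(t)|^2$. Define $(\hat Gu)(t)$ by shrinking $y(t)$ until its squared norm is $|y(t)|^2-x_t$. Then $\hat G$ is causal and has gain at most $\beta$. Furthermore, $|y(t)-(\hat Gu)(t)|^2\leq x_t$, hence $\norm{y-\hat Gu}^2\leq\sum_tx_t\leq\norm{c}^2$. The error bound follows by adding the two estimates above. The cost follows as in Proposition~\ref{prop:cost}.
\end{proof}

For $\nu>0$, the inequality $\sum_{s\leq t}u(s)\t y(s)\geq\nu\sum_{s\leq t}|y(s)|^2$ with $y=Hu$ states that $H-I/(2\nu)$ has gain at most $1/(2\nu)$. Output strict passivity can therefore be enforced in the same way.

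\section{Illustrative example}\label{sec:example}

In this section, we compare the corrections on a nonlinear capacitor with current $u(t)$, charge $x_t=u(1)+\dots+u(t)$ and stored energy $V(x)=\frac12x^2+\frac14x^4$. Its average voltage over a sampling interval is
\begin{equation}
	(\Gtrue u)(t)=\int_0^1V'\big(x_{t-1}+\vartheta u(t)\big)\d\vartheta .
\end{equation}
The energy supplied up to time $t$ equals $V(x_t)$, so $\Gtrue$ is passive. Let $\mu$ be binary white noise, let $T$ be even, and suppose that the identified model has a small error in its direct feedthrough, that is, $G=\Gtrue-\epsilon I$ with $0<\epsilon<1/(2T)$. Then $\norm{G-\Gtrue}_\mu^2=\epsilon^2T$. The deficit is $D_t=\epsilon t-V(x_t)$, which is positive exactly when the random walk $x_t$ is at zero.

The passivity controller acts only at these times. At the end of an excursion of length $L$, it produces an output error of magnitude $\epsilon(L-1)$. By the arcsine law \cite[Chapter~III]{feller1968}, the probabilities that $x_t$ has no zero in $(T/4,T/2]$ and no zero in $(T/4,T]$ tend to $\frac12$ and $\frac13$, respectively. An excursion of length at least $T/4$ is thus completed with probability at least $\frac16-o(1)$. Consequently, the passivity controller multiplies the mean squared error by at least $(\frac1{96}-o(1))T$.

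In contrast, Theorem~\ref{thm:main} with $\rho=1$ and $N=40T$ bounds this factor by $1.1$ for every $T$. To apply Theorem~\ref{thm:strict}, let $\tau\in\{0,\dots,T\}$ be the last zero of $x_t$. Its distribution is symmetric about $T/2$. By \eqref{eq:admissible} and the Cauchy--Schwarz inequality, $\norm{Hu-Gu}^2\geq\epsilon^2\tau$ for all $H\in\calP$, hence $d(G)^2\geq\epsilon^2T/2$. The two-pass correction therefore makes the model passive and multiplies its mean squared error by at most $\frac{15}{16}$.

\section{Conclusion}\label{sec:conclusion}

We showed that causality and passivity can be imposed on an arbitrary nonlinear model after identification. The correction is a passivity controller that also reserves energy for the deficits found along critically branching continuations of the input. Its loss of mean square accuracy can be made arbitrarily small, and for quantized inputs two passes strictly improve every model that has positive distance to the causal passive operators. The lower bounds show that additional simulations and knowledge of the input distribution are both needed, and that a worst-case guarantee has exponential cost.

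Several questions remain open. The corrected model need not depend continuously on the input, and our results cover neither continuous time nor incremental passivity. There is also a polynomial gap between Proposition~\ref{prop:cost} and Theorem~\ref{thm:lower}.

\end{document}
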